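# Sharp Adaptive Risk of the Highly Adaptive Lasso – Application to Entirely Monotone Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The highly adaptive lasso (HAL) fits a sum of indicators of orthants under an $\ell_1$ penalty, which equals the Hardy–Krause variation of the fit. We determine how well it adapts to functions that are constant on the cells of an unknown grid, for a lattice design of $n$ points in dimension $d\ge2$. When every cell contains at least $n/k$ points, with $4^d\le k\le n$, its worst-case risk is of exact order
$$\frac{\sigma^2k}{n}\,\log\frac{en}{k}\,\min\Big\{\log(ek),\log\frac{en}{k}\Big\}^{d-1/2}.$$
Earlier bounds covered a single orthant or grew like $k^{2-1/d}$. Our lower bound holds for every tuning, including one that knows the signal. We then apply the method to least squares over entirely monotone functions and find its exact worst-case order for every number of cells. In particular, the known bound $k(\log n)^{3d/2+o(1)}/n$ improves to $(k\log(en/k)+(\log n)^d)/n$, and the exponent $d$ is attained at constant functions.

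## 1 Introduction

### 1.1 Motivation and context

In nonparametric regression, one estimates a function $f^*$ on $[0,1]^d$ from noisy evaluations. Ensembles of axis-aligned trees produce estimates of the form
$$f(x)=\sum_z\beta_z\,\mathbf 1\{x\succeq x_z\},\tag{1}$$
where $\succeq$ is the coordinatewise order. We call each indicator a *rule*. The highly adaptive lasso (Benkeser and van der Laan, 2016), also called Hardy–Krause variation denoising, is the lasso over all rules. Replacing the penalty by the constraints $\beta_z\ge0$ gives entirely monotone regression (Fang, Guntuboyina and Sen, 2021). Over functions of bounded Hardy–Krause variation, HAL has risk $n^{-2/3}$ up to logarithmic factors in every dimension (Bibaut and van der Laan, 2019; Fang et al., 2021).

For $d=1$, the two methods are total variation denoising and isotonic regression. Both do much better on simple signals. If $f^*$ has $k$ constant pieces, their risk is at most of order $(k/n)\log(en/k)$ (Chatterjee, Guntuboyina and Sen, 2015; Bellec, 2018; Guntuboyina et al., 2020). Total variation denoising needs pieces that are not too short.

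Much less is known for $d\ge2$. For entirely monotone regression and signals constant on the $k$ cells of a grid, Fang et al. (2021) prove a bound of order
$$\frac kn(\log n)^{3d/2}(\log\log n)^{(2d-1)/2}.\tag{2}$$
For HAL, they obtain such a bound only when $f^*$ is a constant plus a single rule, which leaves the general case open. Ortelli and van de Geer (2020, 2021) allow many jumps for a closely related penalty, but on a regular grid their rate is $k^{2-1/d}/n$ up to logarithms. Two questions remain. Does HAL attain the rate $k/n$ up to logarithms? What are the correct logarithmic factors for the two estimators? We answer both.

Section 2 treats HAL, with the upper bound in Theorem 2.3 and the lower bound in Theorem 2.5. Section 3 treats entirely monotone regression and compares the two methods. The proofs are in Appendices A, B and C.

### 1.2 Main contributions

We first prove oracle inequalities for penalized and constrained HAL whose remainder is linear in $k$, up to logarithms. A hold-out version attains the same rate without knowing $k$.

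We then show that the remainder has the right order for all $4^d\le k\le n$. The risk is of order $(\log n)/n$ for bounded $k$. It is of order $k(\log n)^{d+1/2}/n$ for $k=n^\alpha$ with $0<\alpha<1$.

Finally, we find the exact worst-case order for entirely monotone regression. The logarithmic term that depends on the dimension is $(\log n)^d$, and it is not multiplied by $k$.

### 1.3 Related work

**Adaptive risk bounds.** We use the standard reduction of the risk to a distance between the noise and a subdifferential or normal cone (Oymak and Hassibi, 2016; Bellec, 2018; Guntuboyina et al., 2020). Interpolating the signs of the jumps, with a square-root margin near each jump, is the technique of Ortelli and van de Geer (2020, 2021), who build on Dalalyan, Hebiri and Lederer (2017). Our additional step is to cancel part of the noise at every dyadic distance from every grid hyperplane, which permits a much smaller margin. For comparison, least squares under ordinary coordinatewise monotonicity adapts only at the rate $(k/n)^{2/d}$, up to logarithms (Han et al., 2019).

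**Haar sums and the Brownian sheet.** The first case of Lemma A.2 is a discrete form of the hyperbolic-cross approximation of the Brownian sheet (Dunker et al., 1999; Kühn and Linde, 2002). Our lower bound uses a Riesz product, as Halász (1981) and Temlyakov (1995) do in the plane, and an orthonormal system from Talagrand (1994). For $d\ge3$, rectangles sharing a side length obstruct such products (Beck, 1989; Bilyk, Lacey and Vagharshakyan, 2008). We need only random signs, for which the obstructing terms can be bounded in mean square and subtracted.

**Overlaps of dyadic cells.** Two intersecting dyadic cells of shapes $j$ and $j'$ have normalized overlap $2^{-\|j-j'\|_1/2}$. Sums of these overlaps give the variance of centered random forests (Klusowski, 2021; Mayala et al., 2025). Both of our lower bounds use such sums, and Proposition B.3 needs them for any number of cells.

**Notation.** We write $[b]=\{1,\dots,b\}$, $|j|=j_1+\dots+j_d$ for a multi-index, and $\|\cdot\|$ for the Euclidean norm. The positive constants $c,C$ depend only on $d$ and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

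## 2 The Highly Adaptive Lasso (HAL)

### 2.1 Preliminaries

The following condition is in force throughout.

**(H0) Model Condition.** Let $d\ge2$, $N\ge2$ and $n=N^d$. We observe $Y=\theta^*+\sigma\xi\in\mathbb R^{[N]^d}$, where $\sigma>0$ and $\xi$ has independent $\mathcal N(0,1)$ entries.

The index $i$ stands for the design point $x_i=(1-i_l/N)_{l\le d}$, and $\theta_i^*=f^*(x_i)$. The risk of an estimator is $\mathcal R(\hat\theta,\theta^*)=\mathbb E\|\hat\theta-\theta^*\|^2/n$.

The rules in (1) become the arrays $e_z(i)=\mathbf 1\{i\preceq z\}$, $z\in[N]^d$. They form a basis, and $e_{\mathbf N}$, with $\mathbf N=(N,\dots,N)$, is the constant array. We write
$$\theta=\sum_z\beta_z(\theta)e_z,\qquad V(\theta)=\sum_{z\ne\mathbf N}|\beta_z(\theta)|.$$
The quantity $V(\theta)$ is the Hardy–Krause variation of (1), anchored at the origin (Fang et al., 2021).

**Definition 2.1 (HAL).** For $\lambda,\bar V\ge0$, the penalized and constrained estimators are
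$$\hat\theta^{\rm pen}_\lambda=\arg\min_\theta\Big\{\tfrac12\|Y-\theta\|^2+\lambda V(\theta)\Big\},\qquad \hat\theta^{\rm con}_{\bar V}=\arg\min_{V(\theta)\le\bar V}\|Y-\theta\|^2 .$$

The constraint is polyhedral, so a Lagrange multiplier exists. Every constrained fit is therefore a penalized fit for some data-dependent $\lambda\ge0$.

**Definition 2.2 (Grid).** A grid consists of integer *knots* $0=t_{l,0}<\dots<t_{l,m_l}=N$ in each direction $l$. Its *cells* are the products of the intervals $(t_{l,a-1},t_{l,a}]$. Its *nodes* are the points whose coordinates are all knots. Grids on other boxes are defined in the same way.

An array is constant on the cells if and only if its coefficients $\beta_z$ vanish off the nodes.

### 2.2 Adaptive risk of HAL

For real $1\le k\le n$, let $\mathcal B_k$ be the set of arrays satisfying the following condition.

**(G1) Cell Size Condition.** The array is constant on the cells of a grid in which every cell has at least $n/k$ points.

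Such a grid has at most $k$ cells. This is the analogue of the minimum length condition in dimension one, and it places no restriction on the values of the array. Set
$$L_k=\min\{\log(ek),\log(en/k)\},\qquad \Psi(k)=k\,L_k^{d-1/2}\log(en/k).$$

**Theorem 2.3.** *There is a constant $C_0$, depending only on $d$, such that the following holds with $\lambda_k=C_0\sigma(nL_k^{d-1/2}/k)^{1/2}$. Let $\theta^*$ be arbitrary, $1\le k\le n$ and $\theta\in\mathcal B_k$. For all $\lambda\ge\lambda_k$ and $\bar V\ge V(\theta)$,*
$$n\mathcal R(\hat\theta^{\rm pen}_\lambda,\theta^*)\le\|\theta-\theta^*\|^2+C\sigma^2\Psi(k)+C\lambda^2k^2/n,$$
$$n\mathcal R(\hat\theta^{\rm con}_{\bar V},\theta^*)\le\|\theta-\theta^*\|^2+C\sigma^2\Psi(k)+2\lambda_k(\bar V-V(\theta)).$$

The proof is in Appendix A. For $\theta^*\in\mathcal B_k$, the risk is at most $C\sigma^2\Psi(k)/n$ if $\bar V=V(\theta^*)$, or if $\lambda_k\le\lambda\le\lambda_k\sqrt{\log(en/k)}$. An oracle that knows a grid of $k$ cells and averages within them has risk $\sigma^2k/n$. HAL thus loses only logarithmic factors to this oracle.

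These tunings depend on the signal, but the dependence can be removed when $\sigma$ is known. Draw an independent standard Gaussian array $\xi'$ and put $Y^\pm=Y\pm\sigma\xi'$. Fit penalized HAL to $Y^+$ with $\lambda=\sqrt2\lambda_{k'}$, for $k'=n$ and for every power of two $k'\in[1,n]$. Let $\tilde\theta$ be the fit closest to $Y^-$.

**Corollary 2.4.** *For every $1\le k\le n$ and $\theta^*\in\mathcal B_k$, we have $\mathcal R(\tilde\theta,\theta^*)\le C\sigma^2\Psi(k)/n$.*

The next theorem shows that no tuning improves on $\Psi(k)$.

**Theorem 2.5.** *For every $4^d\le k\le n$,*
$$\sup_{\theta^*\in\mathcal B_k}\ \mathbb E\Big[\inf_{\lambda\ge0}\|\hat\theta^{\rm pen}_\lambda-\theta^*\|^2\Big]\ge c\,\sigma^2\Psi(k).$$
*Consequently, $\sup_{\theta^*\in\mathcal B_k}\mathcal R(\hat\theta^{\rm con}_{V(\theta^*)},\theta^*)\asymp\sigma^2\Psi(k)/n$.*

The proof is in Appendix B. The hard signals have large coefficients of alternating signs on a regular grid. Moving part of a coefficient to a nearby rule leaves $V$ unchanged, so HAL can use such moves to fit noise. There are about $\log(en/k)$ dyadic distances over which to move, and each contributes about $kL_k^{d-1/2}$ degrees of freedom.

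## 3 Entirely monotone regression

### 3.1 The estimator and its adaptive risk

**Definition 3.1.** Let $\mathcal K=\{\theta:\beta_z(\theta)\ge0\text{ for all }z\ne\mathbf N\}$. The entirely monotone least squares estimator $\hat\theta^{\rm EM}$ is the Euclidean projection of $Y$ onto $\mathcal K$.

This estimator has no tuning parameter, and we need no condition on cell sizes. Let $\mathcal M_k$ be the set of arrays satisfying the following condition.

**(G2) Cell Count Condition.** The array belongs to $\mathcal K$ and is constant on the cells of a grid with at most $k$ cells.

**Theorem 3.2.** *Let $L=\log(eN)$.*

*(i) Let $\theta^*$ be arbitrary, and let $\theta\in\mathcal K$ be constant on the cells of a grid with $m_l$ intervals in direction $l$. Then*
$$n\mathcal R(\hat\theta^{\rm EM},\theta^*)\le\|\theta-\theta^*\|^2+C\sigma^2\Big[L^d+\prod_lm_l+\sum_lm_l\log\frac{eN}{m_l}\prod_{l'\ne l}\min(m_{l'},L)\Big].$$

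*(ii) For every $1\le k\le n$,*
$$\sup_{\theta^*\in\mathcal M_k}\mathcal R(\hat\theta^{\rm EM},\theta^*)\asymp\frac{\sigma^2}{n}\Big[L^d+k\log\Big(e+\frac{NL^{d-1}}{k}\Big)\Big].$$

*(iii) If $\theta^*$ is constant, then $\mathcal R(\hat\theta^{\rm EM},\theta^*)\asymp\sigma^2L^d/n$.*

The proof is in Appendix C. Since $NL^{d-1}\le n$, the bracket in (ii) is at most $C[(\log n)^d+k\log(en/k)]$.

### 3.2 Comparison of the two estimators

On a grid with $m$ intervals in each direction and $m^{d-1}\ge L^d$, Theorem 3.2(i) gives the oracle rate $\sigma^2m^d/n$ with no logarithmic loss. On regular grids, HAL can lose a factor $(\log n)^{d+1/2}$. The proofs explain the difference. When all coefficients are positive, the nodes on a hyperplane share one margin against the noise. When the signs alternate, the margin must oscillate with them.

| Estimator | Signals | Earlier upper bound | Exact order |
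|---|---|---|---|
| HAL | $\mathcal B_k$, fixed $k\ge4^d$ | $(\log n)^{3d/2+o(1)}$, for one rule | $\log n$ |
| HAL | $\mathcal B_k$, $k=n^\alpha$ | $k^{2-1/d}\,\mathrm{polylog}(n)$ | $k(\log n)^{d+1/2}$ |
| EM | constants | $(\log n)^{3d/2+o(1)}$ | $(\log n)^d$ |
| EM | $\mathcal M_k$, $k\le N^\alpha$ | $k(\log n)^{3d/2+o(1)}$ | $k\log n+(\log n)^d$ |
| EM | $\mathcal M_k$, $k\ge NL^{d-1}$ | $k(\log n)^{3d/2+o(1)}$ | $k$ |

*Table 1. Worst-case values of $n\mathcal R/\sigma^2$, for fixed $0<\alpha<1$. The earlier bound in the second row is that of Ortelli and van de Geer (2020, 2021), for regular grids and the Vitali penalty (see Remark A.3). The others are from Fang et al. (2021).*

These results concern lattice designs, with complexity measured by grid cells. We do not treat random designs, or rates in terms of the number of rules in general position.

## Appendix A. Proof of Theorem 2.3 and Corollary 2.4

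A *sheet* on a box $Q=\prod_l[b_l]$ is a function on $\prod_l\{0,\dots,b_l\}$ that vanishes whenever a coordinate is zero. The map $Tg(z)=\sum_{i\preceq z}g_i$ is a bijection from arrays to sheets, and its inverse is the mixed difference operator. Put $\|F\|_*=\|T^{-1}F\|$ and $W=T\xi$.

Since $\langle g,\theta\rangle=\sum_z\beta_z(\theta)Tg(z)$, an array $g$ belongs to the subdifferential $\partial V(\theta)$ if and only if
$$|Tg|\le1,\qquad Tg(\mathbf N)=0,\qquad Tg(z)=\operatorname{sign}\beta_z(\theta)\ \text{ whenever }z\ne\mathbf N,\ \beta_z(\theta)\ne0.\tag{3}$$

For a function on an integer interval, let $\mathcal E(f)=\sum_x(f(x)-f(x-1))^2$ be its energy. The quantity $\|F\|_*^2$ is additive over cells. On a cell where $F$ is a product of univariate functions, its contribution is the product of their energies. If $u$ is the distance to the nearer end of an interval of length $w$, then $(\sqrt{x+1}-\sqrt x)^2\le1/(x+1)$ gives the first of the two bounds
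$$\mathcal E(\sqrt u)\le C\log(ew),\qquad \mathcal E(fg)\le2\max f^2\,\mathcal E(g)+2\max g^2\,\mathcal E(f).\tag{4}$$
The second is the discrete product rule.

### A.1 Main steps of the proof

Both upper bounds rest on the next proposition, which is proved in Section A.3. Given a grid on $Q$, let $u_l(x)$ be the distance from $x$ to the nearest knot in direction $l$. With $I$ ranging over the grid intervals in that direction, set
$$\Lambda_l=\sum_I\log(e|I|),\qquad M_l=\frac{|Q|}{b_l}\max_I|I|.$$

**Proposition A.1 (Approximation near a grid).** *Consider a grid on $Q$ with $k_0$ cells. Let $s_1,\dots,s_d\ge1$ and $\rho\ge1$ satisfy $\rho\ge\log\min(s_l,M_l/s_l)$ for all $l$. There is a random sheet $A$ such that, surely,*
$$|W-A|(z)\le\varphi(z):=\sum_l\eta_l\sqrt{u_l(z_l)},\qquad \eta_l^2=C\frac{|Q|\rho^d}{b_ls_l},$$
*and $\mathbb E\|A\|_*^2\le C\big(k_0+\rho^{d-1}\sum_ls_l\Lambda_l\big)$.*

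*Proof of Theorem 2.3.* **Step 1: basic inequality.** Suppose that $\langle Y-\hat\theta,\theta-\hat\theta\rangle\le\langle h,\theta-\hat\theta\rangle+\epsilon$ for an array $h$ and a number $\epsilon$. Then
$$\|\hat\theta-\theta^*\|^2+\|\hat\theta-\theta\|^2-\|\theta-\theta^*\|^2\le2\langle\sigma\xi-h,\hat\theta-\theta\rangle+2\epsilon,$$
and therefore
$$\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+\|\sigma\xi-h\|^2+2\epsilon.\tag{5}$$

Let $g\in\partial V(\theta)$, so that $V(\theta)-V(\hat\theta)\le\langle g,\theta-\hat\theta\rangle$. For the penalized estimator, optimality gives $\langle Y-\hat\theta,\theta-\hat\theta\rangle\le\lambda(V(\theta)-V(\hat\theta))$. Thus (5) holds with $h=\lambda g$ and $\epsilon=0$. For the constrained estimator, $\langle Y-\hat\theta,\theta-\hat\theta\rangle\le0\le\lambda_k(\bar V-V(\hat\theta))$. Thus (5) holds with $h=\lambda_kg$ and $\epsilon=\lambda_k(\bar V-V(\theta))$.

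Since $\lambda_k^2k^2/n\le C\sigma^2\Psi(k)$, it suffices to find, for each $\tau\ge\lambda_k/\sigma$, a random $g\in\partial V(\theta)$ with
$$\mathbb E\|\xi-\tau g\|^2\le C\big(\Psi(k)+\tau^2k^2/n\big).\tag{6}$$

**Step 2: parameters.** By (G1), we can choose reals $w_l\ge1$, each at most the length of the shortest interval in direction $l$, such that $\prod_lw_l=n/k$. Refine the grid so that all lengths in direction $l$ lie in $[w_l,4w_l]$. The new grid has at most $k$ cells, and $\Lambda_l\le C(N/w_l)\log(en/k)$.

Take $s_l=(kw_l/N)\sqrt{L_k}$. Since $kw_l/N=\prod_{l'\ne l}N/w_{l'}$, we have $1\le s_l\le k\sqrt{L_k}$. Also $M_l/s_l\le4n/k$. Proposition A.1 therefore applies with $\rho=2L_k$ and gives
$$\eta_l^2\le C\frac{nL_k^{d-1/2}}{kw_l},\qquad\mathbb E\|A\|_*^2\le C\Psi(k).$$
As $u_l\le2w_l$, a large enough $C_0$ ensures that $\varphi\le\lambda_k/\sigma\le\tau$.

**Step 3: the subgradient.** Put $q(z)=0$ at $\mathbf N$ and at nodes with a zero coordinate, and $q(z)=\operatorname{sign}\beta_z(\theta)$ at all other nodes. Extend $q$ multi-affinely on each cell, so that $|q|\le1$. Define the sheet
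$$G=W-A+(\tau-\varphi)q .$$
Then $|G|\le\varphi+(\tau-\varphi)=\tau$. At the nodes, $\varphi=0$ and $G=\tau q$. By (3), $g=T^{-1}G/\tau$ belongs to $\partial V(\theta)$, and
$$\|\xi-\tau g\|=\|A-\tau q+\varphi q\|_*.$$

On each cell, $q$ is a combination of $2^d$ products of affine functions with values in $[0,1]$, with coefficients in $[-1,1]$. The factor in direction $l$ has energy at most $1/w_l$. After multiplication by $\sqrt{u_l}$, its energy is at most $C\log(en/k)$, by (4). Summing over the cells gives
$$\|q\|_*^2\le C\frac{k^2}{n},\qquad\|\eta_l\sqrt{u_l}\,q\|_*^2\le Ck\,\eta_l^2\,\frac{kw_l}{n}\log\frac{en}k\le C\Psi(k).$$
This proves (6). ∎

*Proof of Corollary 2.4.* The arrays $Y^+$ and $Y^-$ are independent, each with noise variance $2\sigma^2$. One candidate $k'$ lies in $[k,2k]$. We have $\mathcal B_k\subset\mathcal B_{k'}$ and $\Psi(k')\le C\Psi(k)$, so the corresponding fit $\hat\theta$ satisfies $\mathbb E\|\hat\theta-\theta^*\|^2\le C\sigma^2\Psi(k)$.

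The selection rule gives
$$\|\tilde\theta-\theta^*\|^2-\|\hat\theta-\theta^*\|^2\le2\sqrt2\,\sigma Z\,\|\tilde\theta-\hat\theta\|,$$
where, given $Y^+$, $Z$ is the largest absolute value of at most $C\log(en)$ standard Gaussian variables. By the triangle inequality, $\|\tilde\theta-\theta^*\|\le\|\hat\theta-\theta^*\|+2\sqrt2\sigma Z$. Finally, $\mathbb EZ^2\le C\log(en)\le C\Psi(k)$. ∎

### A.2 Preliminary result

**Lemma A.2 (Uniform approximation on a box).** *Let $\xi$ be standard Gaussian on a box $Q$. Let $s\ge1$ and $\rho\ge1$ satisfy $\rho\ge\log\min(s,|Q|/s)$. There is a random array $a$ such that*
$$\max|T(\xi-a)|\le C\sqrt{|Q|\rho^d/s}\quad\text{surely},\qquad\mathbb E\|a\|^2\le Cs\rho^{d-1}.$$

*Proof.* If $s\ge|Q|$, take $a=\xi$. Otherwise let $r=\lfloor\log_2s\rfloor$.

Split $[b]$ recursively into two intervals whose sizes differ by at most one, stopping at singletons. This defines an orthonormal Haar basis. Level $0$ consists of the constant vector. Level $j\ge1$ has one vector for each interval split at depth $j-1$; this vector is supported on the interval, constant on both children, and has mean zero. The basis has the following properties.

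- Level $j$ has at most $2^j$ vectors, and is empty if $j>1+\log_2b$.
- Each vector $h$ of level $j$ has a support of size at most $4b2^{-j}$, so $|Th|^2\le4b2^{-j}$.
- At any point, $Th\ne0$ for at most one vector of each level.
- The functions $Th$ of levels at most $p$ are affine between consecutive points of a common set of size at most $2^p+1$.

Take the tensor product basis on $Q$. Let $\xi_p$ be the projection of $\xi$ onto the vectors whose levels $j=(j_1,\dots,j_d)$ satisfy $|j|=p$, and let $n_p$ be the number of such $j$. We may count $j$ by its coordinates, or by their distances to the maximal levels. For nonempty layers this gives
$$n_p\le\big(1+\min\{p,\ \log_2|Q|+d-p\}\big)^{d-1}\le C(\rho+|p-r|)^{d-1}.$$
Layer $p$ has dimension at most $n_p2^p$, and $\operatorname{Var}(T\xi_p(z))\le4^dn_p|Q|2^{-p}$. In particular, $a_0=\sum_{p\le r}\xi_p$ satisfies $\mathbb E\|a_0\|^2\le Cs\rho^{d-1}$.

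*Case $s^2\le|Q|$.* Here $r\le C\rho$. The maximum of $|T\xi_p|$ is attained on a fixed set of at most $(2^p+1)^d$ points. By a union bound, for $C_1$ large and every $p>r$, the event
$$\max|T\xi_p|>C_1\sqrt{p\,n_p|Q|2^{-p}}$$
has probability at most $2^{-4p}$. Let $a$ be the sum of $a_0$ and all layers for which this event occurs. The thresholds sum over $p>r$ to at most $C\sqrt{|Q|\rho^d/s}$, which gives the uniform bound. By orthogonality and Cauchy–Schwarz, the added layers contribute at most $\sum_p\sqrt3\,n_p2^p2^{-2p}\le C$ to $\mathbb E\|a\|^2$.

*Case $s^2>|Q|$.* Here $e^{-\rho}\le s/|Q|$. Each value of $D=T(\xi-a_0)$ is a centered Gaussian variable with variance at most $v=C|Q|\rho^{d-1}/s$. Put
$$D'=\operatorname{sign}(D)\,(|D|-2\sqrt{v\rho})_+,\qquad a=a_0+T^{-1}D'.$$
Then $|T(\xi-a)|\le2\sqrt{v\rho}$. A standard Gaussian variable $Z$ satisfies $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Hence
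$$\mathbb E\|T^{-1}D'\|^2\le4^d\sum_z\mathbb ED'(z)^2\le4^d|Q|ve^{-2\rho}\le Cs\rho^{d-1}.\qquad∎$$

### A.3 Proof of Proposition A.1

Fix a direction $l$. Cut each grid interval $(t,t']$, of length $w$, at the points $t+2^p$ and $t'-2^p$ for all $p\ge0$ with $2^p\le w/2$. This gives at most $C\log(ew)$ pieces $P$, with $\sum_P\sqrt{|P|}\le C\sqrt w$. If $x$ is at distance $u$ from its nearest knot, the pieces meeting the stretch between $x$ and that knot satisfy $\sum_P\sqrt{|P|}\le C\sqrt u$. Both bounds are geometric sums.

Apply Lemma A.2, with $s_l$ and $\rho$, to each strip $\{i\in Q:i_l\in P\}$. This is allowed because each strip has at most $M_l$ points. Assemble the resulting arrays into one array $a_l$, and put $D_l=T(\xi-a_l)$. Then
$$\mathbb E\|a_l\|^2\le Cs_l\rho^{d-1}\Lambda_l .$$
An increment of $D_l$ in direction $l$ within a piece $P$ is a difference of two partial sums over its strip. Its absolute value is therefore at most $C\omega\sqrt{|P|}$, where $\omega^2=|Q|\rho^d/(b_ls_l)$.

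Let $I_l$ denote linear interpolation between the knots in direction $l$. Let $t$ be the knot nearest to $x=z_l$, let $t'$ be the other end of the interval, and let $u=|x-t|$. Suppressing the other coordinates,
$$|(1-I_l)D_l(x)|\le|D_l(x)-D_l(t)|+\frac uw|D_l(t')-D_l(t)|\le C\omega\sqrt u.\tag{7}$$

Now define
$$A=I_1\cdots I_dW+\sum_lI_1\cdots I_{l-1}(1-I_l)Ta_l .$$
By telescoping,
$$W-A=\sum_lI_1\cdots I_{l-1}(1-I_l)D_l.\tag{8}$$
For $l'\ne l$, the operator $I_{l'}$ takes convex combinations at fixed $z_l$. Thus (7) gives $|W-A|\le\varphi$.

The operator $T^{-1}I_lT$ averages an array over the grid intervals in direction $l$. Hence the $I_l$ are commuting orthogonal projections for $\|\cdot\|_*$, and $\mathbb E\|I_1\cdots I_dW\|_*^2=k_0$. The bound on $\mathbb E\|A\|_*^2$ follows. ∎

**Remark A.3 (Vitali penalty).** Ortelli and van de Geer estimate the part of $\theta^*$ that is centered along every axis, and penalize only the $\beta_z$ with all $z_l<N$. Theorem 2.3 also holds for that problem. Centering in direction $l$ subtracts from a sheet $z_l/N$ times its value at $z_l=N$. This leaves the $l$-th term of (8) unchanged, at most doubles the bounds on the other terms, and does not increase $\|A\|_*$. One then repeats Step 3 with $q=0$ on the faces $z_l=N$.

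## Appendix B. Proof of Theorem 2.5

### B.1 Preliminaries on tangent cones

Fix an array $\theta_0$. Let $S_0=\{z\ne\mathbf N:\beta_z(\theta_0)\ne0\}$ and $\varsigma_z=\operatorname{sign}\beta_z(\theta_0)$. Define the convex cones
$$\mathcal T^{\rm HAL}=\Big\{v:\sum_{z\in S_0}\varsigma_z\beta_z(v)+\sum_{z\notin S_0\cup\{\mathbf N\}}|\beta_z(v)|\le0\Big\},$$
$$\mathcal T^{\rm EM}=\big\{v:\beta_z(v)\ge0\text{ for all }z\notin S_0\cup\{\mathbf N\}\big\}.$$
For a cone $\mathcal T$, put $Z_{\mathcal T}=\sup\{\langle\xi,v\rangle:v\in\mathcal T,\ \|v\|\le1\}$ and $\delta(\mathcal T)=\mathbb EZ_{\mathcal T}^2$.

**Lemma B.1 (Large signals).** *Let $\theta^*=t\theta_0$. Then*
$$\liminf_{t\to\infty}\ \mathbb E\inf_{\lambda\ge0}\|\hat\theta^{\rm pen}_\lambda-\theta^*\|^2\ge\sigma^2\delta(\mathcal T^{\rm HAL}).$$
*If $\theta_0\in\mathcal K$, the same holds for $\hat\theta^{\rm EM}$ and $\mathcal T^{\rm EM}$. If $S_0=\emptyset$, no limit is needed.*

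*Proof.* There is $\epsilon>0$ such that $\|\hat\theta-t\theta_0\|<\epsilon t$ forces $\operatorname{sign}\beta_z(\hat\theta)=\varsigma_z$ on $S_0$. We may take $\epsilon=\infty$ if $S_0$ is empty. Suppose that this inequality holds, and let $g=Y-\hat\theta$.

For HAL, optimality and (3) give $|Tg|\le\lambda$, $Tg(\mathbf N)=0$ and $Tg=\lambda\varsigma$ on $S_0$. For $\hat\theta^{\rm EM}$, optimality gives $Tg\le0$, with equality on $S_0\cup\{\mathbf N\}$. In both cases $\langle g,v\rangle\le0$ on the relevant cone $\mathcal T$, so $\sigma\langle\xi,v\rangle\le\langle\hat\theta-\theta^*,v\rangle$ there.

It follows that $\|\hat\theta-\theta^*\|\ge\min(\epsilon t,\sigma Z_{\mathcal T})$ always, and for all $\lambda$ at once. Monotone convergence concludes the proof. ∎

**Lemma B.2 (Lower bounds on $\delta$).** *Let $\mathcal T$ be a convex cone.*

*(i) If $v\in\mathcal T$ is random and $\mathbb E\langle\xi,v\rangle>0$, then $\delta(\mathcal T)\ge(\mathbb E\langle\xi,v\rangle)^2/\mathbb E\|v\|^2$.*

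*(ii) If $\mathcal T$ contains $K$ unit vectors whose Gram matrix has absolute row sums at most $B$, then $\delta(\mathcal T)\ge K/(2B)$.*

*Proof.* Part (i) follows from $\langle\xi,v\rangle\le Z_{\mathcal T}\|v\|$ and Cauchy–Schwarz. For (ii), call the vectors $v_\alpha$ and take $v=\sum_\alpha\langle\xi,v_\alpha\rangle_+v_\alpha$. Then $\mathbb E\langle\xi,v\rangle=K/2$ and $\mathbb E\|v\|^2\le BK/2$. ∎

We will apply (ii) to normalized indicators of boxes with a common lower corner and side lengths $2^{j_1},\dots,2^{j_d}$. Their inner products are $2^{-\|j-j'\|_1/2}$, and
$$\sum_{j'\in\mathbb Z^d}2^{-\|j-j'\|_1/2}\le6^d.\tag{9}$$

The next proposition, proved in Section B.3, supplies the exponent $d-1/2$. For an array $f$ on a box, put $Sf(i)=\sum_{z\succeq i}f(z)$. We write points as $(x,y)$, where $x$ is the first coordinate.

**Proposition B.3 (Coefficients correlated with the noise).** *Let $\zeta$ be standard Gaussian on $B=\prod_l[2^{p_l}]$. Let $\mathcal S$ be a set of $R^{d-1}$ multi-indices $j$ with $|j|=r$ and $0\le j_l\le p_l-2$, such that $(j_2,\dots,j_d)$ ranges over a cube of side $R\ge1$. There is an array $f$ on $B$, which is an odd function of $\zeta$, with the following properties. It is constant on dyadic blocks of size $2\times\dots\times2$, it sums to zero along every axis, and*
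$$\mathbb E\langle\zeta,Sf\rangle\ge cR^{d/2}2^{-r/2}|B|^{3/2},\tag{10}$$
$$\mathbb E\|Sf\|^2\le CR\,2^{-2r}|B|^3,\tag{11}$$
$$\mathbb E\Big(\sum_x|f(x,y)|\Big)^2\le C\,2^{2p_1}\quad\text{for every }y.\tag{12}$$

### B.2 Proof of Theorem 2.5

Let $w=\lceil Nk^{-1/d}\rceil$ and $m=\lfloor N/w\rfloor$. Then $w^d\ge n/k$, $m\ge2$ and $k\le(4m)^d$. Take
$$\theta_0=\sum_{\mathbf a\in[m-1]^d}(-1)^{|\mathbf a|}e_{w\mathbf a}.$$
The grid with knots $0,w,\dots,(m-1)w,N$ shows that every multiple of $\theta_0$ lies in $\mathcal B_k$. Write $\mathcal T=\mathcal T^{\rm HAL}$. By Lemma B.1, it suffices to prove
$$\delta(\mathcal T)\ge c\,m^d\log(ew)\min\{\log(em),\log(ew)\}^{d-1/2}.\tag{13}$$
From the definition of $\mathcal T$,
$$\varsigma_z(e_{z'}-e_z)\in\mathcal T\qquad\text{for all }z\in S_0\text{ and all }z'.\tag{14}$$
Put $\mu=\lfloor\log_2(m-1)\rfloor$ and $\mu'=\lfloor\log_2w\rfloor$.

**Step 1: bounded $m$ or $w$.** Suppose that $\mu<8d$. Apply (14) with $z=(w,\dots,w)$ and $z'=(w+2^p,w,\dots,w)$, for $1\le2^p\le w$. Lemma B.2(ii) and (9) give $\delta(\mathcal T)\ge c\log(ew)$, which proves (13).

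Suppose that $\mu'<8d$. The arrays whose coefficients are supported on $S_0\cup\{\mathbf N\}$ and satisfy $\sum_{S_0}\varsigma_z\beta_z=0$ form a subspace of $\mathcal T$ of dimension $(m-1)^d$. Lemma B.2(ii) again proves (13).

**Step 2: parameters.** From now on $\mu,\mu'\ge8d$. Set
$$R=\Big\lfloor\frac{\min(\mu,\mu')}{8d}\Big\rfloor,\qquad M=2^{\mu(d-1)},\qquad r=\mu(d-1)+\Big\lceil\tfrac12\log_2R\Big\rceil,$$
so that $2^r\asymp M\sqrt R$. Let $\mathcal P$ be the set of integers $p$ with $\mu'/2\le p\le\mu'-2$. It has at least $\mu'/4$ elements.

Let $\mathcal S$ consist of the $j$ with $|j|=r$ and $\mu-1-R\le j_l\le\mu-2$ for $l\ge2$. These satisfy $0\le j_1\le2dR\le\mu'/4\le p-2$ for every $p\in\mathcal P$. Proposition B.3 therefore applies on $B_p=[2^p]\times[2^\mu]^{d-1}$, which has $2^pM$ points.

**Step 3: an element of the cone.** For $y\in[2^\mu]^{d-1}$, let $U_y=\prod_{l\ge2}(w(y_l-1),wy_l]$. For $a\in[m-1]$ and $p\in\mathcal P$, the array
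$$\zeta(x,y)=w^{-(d-1)/2}\sum_{i'\in U_y}\xi(aw+2^p+x,\,i')$$
is standard Gaussian on $B_p$. Let $f$ be the array given by Proposition B.3, let $\varsigma(y)=(-1)^{a+|y|}$, and define
$$v_{a,p}=\sum_{(x,y)\in B_p}\big(f(x,y)+\varsigma(y)|f(x,y)|\big)\big(e_{(aw+2^p+x,\,wy)}-e_{(aw,\,wy)}\big).$$
Each coefficient is zero or has the sign $\varsigma(y)$ of the node $(aw,wy)$. By (14), $v_{a,p}\in\mathcal T$. Write $v_{a,p}=v'_{a,p}+v''_{a,p}$ for the contributions of $f$ and of $\varsigma|f|$.

Since $f$ sums to zero along the first axis, $v'_{a,p}$ equals $Sf(x,y)$ on $\{aw+2^p+x\}\times U_y$ for $(x,y)\in B_p$, and vanishes elsewhere. Thus
$$\langle\xi,v'_{a,p}\rangle=w^{(d-1)/2}\langle\zeta,Sf\rangle,\qquad\|v'_{a,p}\|^2=w^{d-1}\|Sf\|^2,$$
and the arrays $v'_{a,p}$ have disjoint supports.

The array $v''_{a,p}$ is an even function of $\xi$, so $\mathbb E\langle\xi,v''_{a,p}\rangle=0$. It is supported on the sets $\{aw+t\}\times U_y$ with $1\le t\le2^{p+1}$. Since $|f|$ is constant on dyadic pairs while $\varsigma$ alternates, the sum $\sum_{y'\succeq y}\varsigma(y')|f(x,y')|$ equals either $0$ or $\varsigma(y)|f(x,y)|$. Hence $|v''_{a,p}|\le\sum_x|f(x,y)|$ on $\{aw+t\}\times U_y$. By (12), each entry of $v''_{a,p}$ has $L^2(\mathbb P)$ norm at most $C2^p$.

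**Step 4: summing over positions and scales.** Let $v=\sum_{a,p}2^{-3p/2}v_{a,p}\in\mathcal T$ and $K=(m-1)|\mathcal P|$. By (10),
$$\mathbb E\langle\xi,v\rangle\ge cKw^{(d-1)/2}R^{d/2}2^{-r/2}M^{3/2}.$$
By (11) and disjointness,
$$\mathbb E\Big\|\sum_{a,p}2^{-3p/2}v'_{a,p}\Big\|^2\le CKw^{d-1}R\,2^{-2r}M^3\le CKw^{d-1}M.$$
The arrays $v''_{a,p}$ have disjoint supports for different $a$. For equal $a$, two supports share at most $2^{\min(p,p')+1}w^{d-1}M$ points. Thus
$$\mathbb E\Big\|\sum_{a,p}2^{-3p/2}v''_{a,p}\Big\|^2\le C(m-1)w^{d-1}M\sum_{p,p'\in\mathcal P}2^{-|p-p'|/2}\le CKw^{d-1}M .$$
Lemma B.2(i) now gives
$$\delta(\mathcal T)\ge cKR^d2^{-r}M^2\ge cKMR^{d-1/2}.$$
Since $KM\ge cm^d\log(ew)$ and $R\ge c\min\{\log(em),\log(ew)\}$, this proves (13).

The last assertion of the theorem follows from Theorem 2.3 and the fact that constrained fits are penalized fits. ∎

### B.3 Proof of Proposition B.3

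**Step 1: the Riesz product.** A dyadic interval of level $j$ in $[2^p]$ has $2^{p-j}$ points. For such an interval $J$, let $h_J$ equal $-1$ on its left half, $+1$ on its right half, and $0$ elsewhere. Then $Sh_J$ is supported in $J$, where it takes the values $0,1,\dots,|J|/2,\dots,2,1$.

If $|J|\ge4$, let $g_J$ equal $|J|^{-1/2}$ times $-1,+1,+1,-1$ on the four quarters of $J$. The $g_J$ are orthonormal, since each is a normalized difference of the Haar functions of the two children of $J$. Direct computation gives $\langle g_J,Sh_J\rangle=|J|^{3/2}/8$.

For a dyadic rectangle $J\subset B$, define $h_J$ and $g_J$ as tensor products, and call the vector of levels of $J$ its *shape*. Then
$$\|Sh_J\|^2\le|J|^3,\qquad\langle g_J,Sh_J\rangle=8^{-d}|J|^{3/2}.\tag{15}$$

For $J$ with shape in $\mathcal S$, the signs $\varepsilon_J=\operatorname{sign}\langle\zeta,g_J\rangle$ are independent and uniform. Put
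$$\chi_j=\sum_{J\text{ of shape }j}\varepsilon_Jh_J,\qquad\gamma=\tfrac14R^{1-d/2},\qquad\nu=\prod_{j\in\mathcal S}(1+\gamma\chi_j).$$
Since $|\chi_j|=1$ and $\gamma<1$, we have $\nu\ge0$. Expand $\nu=1+\nu_1+\nu_2$, where $\nu_1=\gamma\sum_j\chi_j$ and $\nu_2$ collects the products of at least two factors.

Let $P^\circ$ be the projection that centers an array along every axis. Write $P^\circ\nu_2=\sum_Jc_Jh_J$, and split this sum as $\nu_{\rm low}+\nu_{\rm high}$ according to whether the shape $i$ of $J$ satisfies $|i|\le r$ or $|i|>r$. Define
$$f_0=\nu_1+\nu_{\rm high}=P^\circ\nu-\nu_{\rm low}.$$
This array is constant on the dyadic blocks of side two and sums to zero along every axis. We prove (10)–(12) for $f_0$. The odd part $f(\zeta)=(f_0(\zeta)-f_0(-\zeta))/2$ then satisfies (10) by symmetry, and (11)–(12) by the triangle inequality.

**Step 2: the covariance.** Let $\kappa_j(z,z')=\sum_{J\text{ of shape }j}h_J(z)h_J(z')$. It is the product of the corresponding univariate kernels, and $\kappa_j(z,z)=1$. The $\chi_j$ are independent and centered with covariance $\kappa_j$, so
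$$\mathbb E[\nu_2(z)\nu_2(z')]=\sum_{F\subset\mathcal S,\ |F|\ge2}\gamma^{2|F|}\prod_{j\in F}\kappa_j(z,z').$$

In one variable, $\kappa_i\kappa_j=\kappa_j$ for $i<j$, and $\kappa_j^3=\kappa_j$. Moreover, $\kappa_j^2$ is the indicator that two points share an interval of level $j$, so that
$$\kappa_j^2=2^{-j}+\sum_{0\le i<j}2^{i-j}\kappa_i .$$
A product of univariate kernels with largest level $j$ is therefore $\kappa_j$ or $\kappa_j^2$. In both cases it is a constant plus a combination of the $\kappa_i$, $i\le j$, with coefficients in $[0,2^{i-j}]$. Centering deletes the constant.

Let $j(F)$ be the coordinatewise maximum of $F$. It follows that $P^\circ\nu_2$ has covariance $\sum_i\omega_i\kappa_i$, where
$$0\le\omega_i\le\sum_{|F|\ge2,\ j(F)\succeq i}\gamma^{2|F|}\,2^{|i|-|j(F)|}.$$
In other words, the $c_J$ are uncorrelated, and $\mathbb Ec_J^2=\omega_i$ for $J$ of shape $i$. Put $D(F)=|j(F)|-r$, which is at least $1$ when $|F|\ge2$. Summing a geometric series in each coordinate gives
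$$\sum_i\omega_i\,2^{-(|i|-r)/2}\le C\,\Gamma,\qquad\Gamma:=\sum_{|F|\ge2}\gamma^{2|F|}2^{-D(F)/2}.\tag{16}$$

**Step 3: summing the overlaps.** If $D(F)=D$, every coordinate of every $j\in F$ lies between $j_l(F)-D$ and $j_l(F)$. Choose one element of $F$, in $R^{d-1}$ ways. The other elements form a nonempty subset of a set of at most $n_D=\min(3D,R)^{d-1}$ shapes. Since $\gamma^2n_D\le3D/16$,
$$\sum_{F:\,D(F)=D}\gamma^{2|F|}\le R^{d-1}\gamma^2\big((1+\gamma^2)^{n_D}-1\big)\le R^{d-1}\gamma^4(3D)^{d-1}e^{3D/16}.$$
As $e^{3/16}<\sqrt2$, summing over $D$ yields
$$\Gamma\le CR^{3-d}.\tag{17}$$

**Step 4: proof of (10).** The variables $\langle\zeta,g_J\rangle$ are independent of each other and of the part of $\zeta$ orthogonal to the $g_J$. Hence $\mathbb E[\varepsilon_J\zeta]=\sqrt{2/\pi}\,g_J$, and $\zeta$ is uncorrelated with every product of two or more distinct signs. The entries of $\nu_{\rm high}$ are linear combinations of such products, so only $\nu_1$ contributes. There are $R^{d-1}2^r$ rectangles, each with $|B|2^{-r}$ points. By (15),
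$$\mathbb E\langle\zeta,Sf_0\rangle=\sqrt{2/\pi}\;8^{-d}\,\gamma R^{d-1}2^r(|B|2^{-r})^{3/2},$$
which is (10).

**Step 5: proof of (11).** Each of $\nu_1$ and $\nu_{\rm high}$ has uncorrelated Haar coefficients. By (15)–(17),
$$\mathbb E\|Sf_0\|^2\le2|B|^3\Big(\gamma^2R^{d-1}2^{-2r}+\sum_{|i|>r}\omega_i2^{-2|i|}\Big)\le C|B|^32^{-2r}(R+R^{3-d}).$$
This gives (11), because $d\ge2$.

**Step 6: proof of (12).** For a random array $\phi$, define the norm
$$\|\phi\|_\diamond=\max_y\Big\|2^{-p_1}\sum_x|\phi(x,y)|\Big\|_{L^2(\mathbb P)}.$$
Averaging along an axis does not increase it, so $\|P^\circ\nu\|_\diamond\le2^d\|\nu\|_\diamond$. Since $\nu\ge0$,
$$\|\nu\|_\diamond^2=2^{-2p_1}\sum_{x,x'}\prod_{j\in\mathcal S}\big(1+\gamma^2\kappa_{j_1}(x,x')\big).$$
Let $t$ be the finest level at which $x$ and $x'$ share an interval. Only shapes with $j_1\le t$ contribute, and there are at most $(t+1)R^{d-2}$ of them. The product is thus at most $e^{(t+1)/16}$. The proportion of pairs with a given $t$ is at most $2^{-t}$. Therefore $\|\nu\|_\diamond\le C$.

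It remains to bound $\nu_{\rm low}$. By Jensen's inequality, $\|\nu_{\rm low}\|_\diamond^2\le\sum_{|i|\le r}\omega_i$. For $d\ge3$, this is at most $C$ by (16) and (17). For $d=2$, distinct shapes in $\mathcal S$ differ in both coordinates. Then $\prod_{j\in F}\kappa_j=\kappa_{j(F)}$ with $|j(F)|>r$, so $\nu_{\rm low}=0$. In both cases $\|f_0\|_\diamond\le C$, which is (12). ∎

## Appendix C. Proof of Theorem 3.2

### C.1 Upper bounds

Suppose that a sheet $H$ satisfies $H\ge W$, with equality at the nodes of the grid. Then $h=\sigma T^{-1}(W-H)$ satisfies $\langle h,\theta\rangle=0$ and $\langle h,\hat\theta^{\rm EM}\rangle\le0$. Since $\langle Y-\hat\theta^{\rm EM},\theta-\hat\theta^{\rm EM}\rangle\le0$, inequality (5) gives
$$\|\hat\theta^{\rm EM}-\theta^*\|^2\le\|\theta-\theta^*\|^2+\sigma^2\|H\|_*^2 .$$
We construct $H$ one dyadic scale at a time.

**Step 1: a partition of unity.** For $0\le p\le\lceil\log_2N\rceil$, let $\psi_p$ be the tent function that equals $1$ at $2^p$ and vanishes outside $(2^{p-1},2^{p+1})$. These functions sum to one on $[N]$ and vanish at $0$. With $b_p=\min(2^{p+1},N)$, we have $\mathcal E(\psi_p)\le C/b_p$.

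If $f$ is defined on $\{0,\dots,b_p\}$ and $f(0)=0$, then $\max f^2\le b_p\mathcal E(f)$. By (4), $\mathcal E(\psi_pf)\le C\mathcal E(f)$, where $\psi_pf$ is extended by zero. For a multi-index $j$, put $\psi_j(z)=\prod_l\psi_{j_l}(z_l)$ and $Q_j=\prod_l[b_{j_l}]$. Operator norms multiply under tensor products of Hilbert spaces, so
$$\|\psi_jF\|_*\le C\|F\|_*\qquad\text{for every sheet }F\text{ on }Q_j.\tag{18}$$

**Step 2: local majorants.** Let $m_{l,p}$ be the number of knots of direction $l$ in $(2^{p-1},2^{p+1})$. Then $m_l\le\sum_pm_{l,p}\le2m_l$.

If $\prod_lm_{l,j_l}=0$, then $\psi_j$ vanishes at every node. Apply Lemma A.2 on $Q_j$ with $s=\rho=1$, and take $H_j=Ta+C\sqrt{|Q_j|}$, so that $H_j\ge W$ on $Q_j$. By (18) and $\|\psi_j\|_*^2\le C/|Q_j|$, we have $\mathbb E\|\psi_jH_j\|_*^2\le C$.

Otherwise, give $Q_j$ the grid whose knots in direction $l$ are $0$, $b_{j_l}$ and the $m_{l,j_l}$ knots just counted. By Jensen's inequality, it satisfies $\Lambda_l\le2m_{l,j_l}\log(eb_{j_l}/m_{l,j_l})$. Apply Proposition A.1 with $s_l=\rho=1$, and take $H_j=A+\varphi$. Then $H_j\ge W$ on $Q_j$, with equality at every original node where $\psi_j\ne0$. Here $\eta_l^2=C|Q_j|/b_{j_l}$, so (4) and Step 1 give $\|\psi_j\eta_l\sqrt{u_l}\|_*^2\le C\Lambda_l$. Together with (18), this yields
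$$\mathbb E\|\psi_jH_j\|_*^2\le C\Big(\prod_lm_{l,j_l}+\sum_lm_{l,j_l}\log\frac{eb_{j_l}}{m_{l,j_l}}\Big).\tag{19}$$

**Step 3: summation.** The sheet $H=\sum_j\psi_jH_j$ majorizes $W$ and equals it at the nodes. Each mixed difference of $H$ involves at most $4^d$ nonzero terms, so $\|H\|_*^2\le4^d\sum_j\|\psi_jH_j\|_*^2$.

The indices of the first kind contribute at most $CL^d$. The first term of (19) sums to at most $C\prod_lm_l$. For the second term, the log-sum inequality and $\sum_pb_p\le8N$ give
$$\sum_pm_{l,p}\log\frac{eb_p}{m_{l,p}}\le2m_l\log\frac{8eN}{m_l}.$$
In each other direction $l'$, at most $C\min(m_{l'},L)$ indices $p$ have $m_{l',p}>0$. This proves (i), and hence the upper bound in (iii).

For (ii), fix $l$ and put $P=\prod_{l'\ne l}\min(m_{l'},L)\le L^{d-1}$ and $x=m_lP\le k$. The $l$-th term of the sum in (i) is
$$x\log\frac{eNP}{x}\le2x\log\Big(e+\frac{NL^{d-1}}x\Big)\le2k\log\Big(e+\frac{NL^{d-1}}k\Big),$$
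because the middle expression increases with $x$.

### C.2 Lower bounds

Let $p_0=\lfloor\log_2N\rfloor$. For every $\theta_0$, the cone $\mathcal T^{\rm EM}$ contains the indicators of the boxes $\prod_l[2^{j_l}]$ with $0\le j_l\le p_0$. Lemma B.2(ii) and (9) give $\delta(\mathcal T^{\rm EM})\ge cL^d$. With Lemma B.1, this proves (iii) and accounts for the term $L^d$ in (ii).

For the other term, let $m\in[N]$ and $w=\lfloor N/m\rfloor$. Take the knots $w,2w,\dots,mw$ in the first direction and $1,2,4,\dots,2^{p_0}$ in the others, always adding $0$ and $N$. This grid has at most $C_2mL^{d-1}$ cells, for some $C_2\ge1$ depending only on $d$. Let $\theta_0$ be the sum of the $e_z$ over its nodes in $[N]^d$.

For $a\in[m]$, $1\le2^{j_1}\le w$ and $0\le j_2,\dots,j_d\le p_0$, consider the box
$$\big((a-1)w,\ (a-1)w+2^{j_1}\big]\times\prod_{l\ge2}[2^{j_l}].$$
Its indicator is a rule if $a=1$, and a rule minus the rule of a node otherwise. It therefore lies in $\mathcal T^{\rm EM}$. Boxes with different $a$ are disjoint, so Lemma B.2(ii) and (9) give
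$$\delta(\mathcal T^{\rm EM})\ge c\,mL^{d-1}\log(eN/m).\tag{20}$$

There are three ranges of $k$.

- If $k<C_2L^{d-1}$, the second term of (ii) is at most $CL^d$, which is already covered.
- If $C_2L^{d-1}\le k\le C_2NL^{d-1}$, take $m=\lfloor k/(C_2L^{d-1})\rfloor$ in (20). This gives $\delta(\mathcal T^{\rm EM})\ge ck\log(e+NL^{d-1}/k)$.
- If $k>C_2NL^{d-1}$, the second term is at most $Ck$. Take instead a grid with $\lfloor k^{1/d}\rfloor$ intervals in each direction, and define $\theta_0$ from its nodes as above. The normalized cell indicators are orthonormal and lie in $\mathcal T^{\rm EM}$, so $\delta(\mathcal T^{\rm EM})\ge ck$.

In the last two ranges, $t\theta_0\in\mathcal M_k$ for all $t>0$. Lemma B.1 completes the proof. ∎
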